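\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prob}{prob}

\title{\textbf{Doubly Exponential Sample Sizes for Triangulations
in Log-Concave Density Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
\noindent
The log-concave maximum likelihood estimator of a weighted sample in $\RR^d$
induces a regular subdivision of the sample. Robeva, Sturmfels and Uhler proved
that all regular subdivisions occur for suitable weights. We determine how
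extreme these weights must be in the worst case for triangulations of a simplex.
For each fixed $d\geq 3$ we construct a combinatorial type of regular
triangulation, with at most $m$ vertices, that is optimal only if some weight is
at most $2^{-2^{\Omega(m)}}$. This holds for any number of data points in any
position. An unweighted sample that produces this type therefore has doubly
exponential size. When repeated observations are allowed, size $2^{2^{O(m)}}$
suffices for every type of regular triangulation that comes from a simplicial
polytope with $m$ vertices, and size $2^{O(m)}$ suffices in the plane. The lower
bound rests on a family of simplicial $4$-polytopes that have a nearly degenerate
facet in every realization.
\end{abstract}

\section{Introduction}

A {\em dataset} $(X,w)$ consists of distinct points $X=(x_1,\ldots,x_n)$ that
affinely span $\RR^d$, together with positive weights $w=(w_1,\ldots,w_n)$ of sum
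one. Among all log-concave probability densities $f$ on $\RR^d$, exactly one
maximizes
\begin{equation}\label{eq:loglik}
\sum_{i=1}^n w_i \log f(x_i).
\end{equation}
It is supported on $P=\conv(X)$, and its logarithm is piecewise linear there.
The maximal regions of linearity are polytopes with vertices in $X$. They form
the {\em optimal subdivision} of the dataset. These facts are due to Cule,
Samworth and Stewart \cite{CSS} for unit weights $w=\frac1n(1,\ldots,1)$, and to
Robeva, Sturmfels and Uhler \cite{RSU} in general.

The main theorem of \cite{RSU} says that each regular subdivision of $X$ is
optimal for a non-empty open set of weights. It gives no estimate for the size of
that set, or for its distance from the boundary of the probability simplex. Such
estimates matter, because the weights of $N$ observations are multiples of $1/N$.
Experiments in \cite[Section 4]{RSU} indicate that triangulations are rare, and
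\cite[Problem 5.8]{RSU} asks which simplicial polytopes can be obtained from unit
weights.

Our aim is to find the limit of any quantitative version of that theorem. Let $Q$
be a simplicial $(d+1)$-polytope. We say that a dataset in $\RR^d$ {\em selects}
$Q$ if its optimal subdivision is a triangulation that is isomorphic to the
boundary complex of $Q$ with one facet removed. This is a weak requirement. Only
the combinatorial type is prescribed, any facet may be the one removed, and $X$
may contain any number of points that are not vertices of the triangulation. Our
main result is the following lower bound.

\begin{theorem}\label{thm:main}
For all $d\geq 3$ and $k\geq 3$ there is a simplicial $(d+1)$-polytope $Q_{d,k}$
with at most $3k+d+19$ vertices such that every dataset $(X,w)$ in $\RR^d$ that
selects $Q_{d,k}$ satisfies
\begin{equation}\label{eq:main}
\min_i\, w_i \,\,\leq\,\, 4\sqrt{d+2}\,\cdot\, 2^{-2^{k-2}/(d+1)} .
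\end{equation}
\end{theorem}

\begin{example}\rm
The $4$-polytope $Q_{3,13}$ has $60$ vertices. Each of its Schlegel diagrams is a
regular triangulation of $60$ points in $\RR^3$. By \cite[Theorem 1.2]{RSU}, that
triangulation is optimal for an open set of weights. By Theorem~\ref{thm:main},
no sample of at most $10^{153}$ points in $\RR^3$ with unit weights has an optimal
subdivision of the same combinatorial type.
\end{example}

Two invariants of $Q$ express the sense in which this is sharp. Let $N(Q)$ be the
least $N$ such that $Q$ is selected by a dataset whose weights are multiples of
$1/N$. This is the smallest size of an unweighted sample that selects $Q$, with
repeated observations allowed. A lower bound on $N(Q)$ applies in particular to
samples of distinct points. Next, take a configuration $X$ with as many points as
$Q$ has vertices, and draw $w$ uniformly from the probability simplex. Let
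$\prob(Q)$ be the supremum over $X$ of the probability that $(X,w)$ selects $Q$.

\begin{theorem}\label{thm:sharp}
Fix $d$, and let $Q$ range over the simplicial $(d+1)$-polytopes with at most $m$
vertices. If $d\geq3$ then, as $m\to\infty$,
$$ \max_Q\, N(Q) \,=\, 2^{2^{\Theta(m)}} \qquad\hbox{and}\qquad
\min_Q\, \prob(Q) \,=\, 2^{-2^{\Theta(m)}} . $$
If $d=2$ then $N(Q)\leq 2^{O(m)}$ and $\prob(Q)\geq 2^{-O(m^2)}$ for all such $Q$.
\end{theorem}

The only earlier lower bound of this kind that we know is
\cite[Theorem 5.1]{RSU}: with unit weights, $d+2$ points always give the trivial
subdivision. Later work of Grosdos et al.~\cite{GHK} concerns the transcendence
and the certification of the optimal heights. Our geometric construction has
several ancestors. Goodman, Pollack and Sturmfels \cite{GPS} used repeated
squaring to obtain planar order types that need doubly exponential integer
coordinates. Richter-Gebert \cite{RG} obtained $4$-polytopes with that property,
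but these are not simplicial. Adiprasito and Padrol \cite{AP} proved Mn\"ev
universality for simplicial polytopes whose dimension grows with the number of
vertices. They also suggested that planar configurations might be captured as
edge contractions of neighborly $4$-polytopes, which are rigid by a theorem of
Shemer \cite{She}. We use a variant of that idea, with only two vertices adjacent
to all others. Large coordinates alone would not serve our purpose. We need a
simplicial polytope of fixed dimension in which the star of some vertex has tiny
volume, in every Schlegel diagram of every realization.

The paper proceeds as follows. Section 2 compares weights with volumes, and it
proves the upper bounds on $N(Q)$ and $1/\prob(Q)$. In Section 3 we build a
simplicial $4$-polytope from a planar configuration with two orders, and we show
that its face lattice fixes the orientation of certain triangles. Section 4
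presents a configuration in which these triangles force repeated squaring. In
Section 5 we deduce that some facet is thin, we finish the proofs of both
theorems, and we pose two problems.

\section{Weights and Volumes}

We use the unconstrained form of the estimation problem in
\cite[Proposition 2.3]{RSU}. The logarithm $h$ of the optimal density is the
unique maximizer, among continuous concave functions on $P$, of
\begin{equation}\label{eq:unconstrained}
h \,\,\mapsto\,\, \sum_{i=1}^n w_i h(x_i) \,-\, \int_P e^{h(x)}\,dx .
\end{equation}
It suffices to maximize over the {\em tent functions} $h_{X,y}$ with $y\in\RR^n$.
Here $h_{X,y}$ is the least concave function whose value at each $x_i$ is at
least $y_i$.

If $x_i$ is a vertex of a triangulation $\Delta$ of $P$, then $\varphi_i$ denotes
the function that is affine on each cell, equals $1$ at $x_i$, and vanishes at
the other vertices. Let $z_i^\Delta$ be the total volume of the cells that contain
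$x_i$. This is a coordinate of the GKZ vector of $\Delta$; see
\cite[Chapter 5]{DRS}. Our first lemma says that a small GKZ coordinate forces a
small weight.

\begin{lemma}\label{lem:star}
Suppose that the optimal subdivision of $(X,w)$ is a triangulation $\Delta$, and
let $\omega$ be the smallest weight of a vertex of $\Delta$. Then every vertex
$x_i$ of $\Delta$ satisfies
$$ \omega^{d+1} \,\,\leq\,\, e^d\cdot z_i^\Delta/\vol(P). $$
\end{lemma}

\begin{proof}
Let $e^h$ be the optimal density, and let $g$ be continuous and affine on each
cell. Since $h$ bends strictly across every interior wall of $\Delta$, the
function $h+tg$ is concave for small $|t|$. Differentiating
(\ref{eq:unconstrained}) at $t=0$ gives
\begin{equation}\label{eq:score}
\sum_{j=1}^n w_j\, g(x_j) \,=\, \int_P g\,e^h .
\end{equation}
Translate so that $h$ attains its maximum $h_0$ at the origin, and set
$E=\int_P(h_0-h)e^h$. It is well known that $E\leq d$; see \cite{BM}. Indeed, for
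$0<\lambda<1$, concavity and Jensen's inequality give
$$ 1\,\geq\,\int_{\lambda P}e^h\,\geq\,\lambda^d\int_P e^{(1-\lambda)(h_0-h)}e^h
\,\geq\,\lambda^d e^{(1-\lambda)E}, $$
and we take logarithms, divide by $1-\lambda$, and let $\lambda\to1$.

Now apply (\ref{eq:score}) to $g=h_0-h\geq0$. We find that $h_0-h\leq d/\omega$ at
each vertex of $\Delta$, and hence on all of $P$. By concavity, $h\geq h_0-d$ on
the dilate $\omega P$. Therefore $e^{h_0-d}\omega^d\vol(P)\leq1$. Finally,
(\ref{eq:score}) for $g=\varphi_i$ yields
$\omega\leq w_i\leq\int_P\varphi_ie^h\leq e^{h_0}z_i^\Delta$. The last two
inequalities imply the claim.
\end{proof}

In the other direction, small integer coordinates give a large set of weights.
The next result is an effective version of \cite[Lemma 3.4]{RSU} for Schlegel
diagrams. All norms in this paper are Euclidean.

\begin{proposition}\label{prop:upper}
Fix $d\geq2$. There is a constant $C$ with the following property. Let $Q$ be a
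simplicial $(d+1)$-polytope whose $m$ vertices have integer coordinates in
$[-R,R]$, where $R\geq2$. Then there is a dataset $(X,w^*)$ with $m$ points such
that every $w\in\RR^m$ with $\sum_i w_i=1$ and $\|w-w^*\|\leq R^{-C}$ is positive,
and $(X,w)$ selects $Q$. The removed facet can be prescribed.
\end{proposition}

\begin{proof}
Write the vertices as integer vectors $v_1,\ldots,v_m\in\RR^{d+2}$ with first
coordinate $1$. Let $F_0=\{v_1,\ldots,v_{d+1}\}$ be the facet to be removed. Each
facet $F$ is defined by an inequality $\ell_F\geq0$ with integer coefficients of
size $R^{O(1)}$. Set
$$ p \,=\, \bigl(1+\max_F\ell_F(v_m)\bigr)(v_1+\cdots+v_{d+1})\,-\,v_m. $$
Then $\ell_{F_0}(p)<0$, and $\ell_F(p)>0$ for all other facets. Consider a linear
map that sends $p$ to $(0,\ldots,0,-1)$ and sends $F_0$ to a fixed lattice simplex
$P$ of volume one at height zero. It induces a projective transformation that
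turns $Q$ into the region between $P$ and the graph of a tent function $h_{X,y}$.
The triangulation $\Delta$ induced by $y$ is the boundary complex of $Q$ minus
$F_0$. We scale the heights into $[0,1]$. All coordinates of $X$ and $y$ are
quotients of integers of size $R^{O(1)}$.

The condition that a height vector induces $\Delta$ is given by the strict signs
of determinants of order $d+2$. Hence there is a number $\eta\leq 1$, with
$1/\eta\leq R^{O(1)}$, such that each cell has volume at least $\eta$ and each $y'$
with $\|y'-y\|\leq\eta$ induces $\Delta$. Define the convex function
$$ \Phi(y') \,=\, \int_P\exp\Bigl(\sum_{i}y_i'\varphi_i\Bigr)
\qquad\hbox{for } y'\in\RR^m. $$
Subtract a constant from $y$ so that $\Phi(y)=1$. Then $y\in[-1,1]^m$, and
$w^*=\nabla\Phi(y)$ is a positive vector of sum one. For $\|y'-y\|\leq\eta$, the
Hessian of $\Phi$ at $y'$ satisfies
$$ u^T\,\nabla^2\Phi(y')\,u \,\,\geq\,\, e^{-2}\int_P\Bigl(\sum_iu_i\varphi_i\Bigr)^2
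\,\geq\,\, \kappa\|u\|^2, \qquad\hbox{where } \kappa=\frac{e^{-2}\eta}{(d+1)(d+2)}. $$
Here we used that the integral over a cell $\sigma$ equals
$\frac{\vol(\sigma)}{(d+1)(d+2)}
\bigl(\sum_{i\in\sigma}u_i^2+(\sum_{i\in\sigma}u_i)^2\bigr)$.

Suppose that $\sum_i w_i=1$ and $\|w-w^*\|<\kappa\eta/2$. The concave function
$w\cdot y'-\Phi(y')$ is smaller on the sphere $\|y'-y\|=\eta$ than at its center.
So it has a global maximizer $y''$ inside that sphere, and $w=\nabla\Phi(y'')$ is
positive. We have $\Phi(y')\leq\int_P\exp(h_{X,y'})$ for all $y'$, with equality at
$y''$. Hence $h_{X,y''}$ maximizes (\ref{eq:unconstrained}), and the optimal
subdivision is $\Delta$.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $d\geq2$. Every simplicial $(d+1)$-polytope $Q$ with $m$ vertices satisfies
$N(Q)\leq2^{2^{O(m)}}$ and $\prob(Q)\geq2^{-2^{O(m)}}$. If $d=2$ then
$N(Q)\leq 2^{O(m)}$ and $\prob(Q)\geq2^{-O(m^2)}$.
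\end{corollary}

\begin{proof}
In Proposition~\ref{prop:upper}, round each coordinate of $w^*$ up or down to a
multiple of $1/N$, keeping the sum equal to one. This shows that
$N(Q)\leq\lceil\sqrt m\,R^C\rceil$. The admissible weights also contain the image
of the probability simplex under the homothety with center $w^*$ and ratio
$R^{-C}/2$. Thus $\prob(Q)\geq(2R^C)^{-m}$.

It remains to bound $R$. A non-empty subset of $\RR^s$ that is defined by strict
polynomial inequalities of degree at most $D\geq 2$, with integer coefficients of
bit size at most $\tau$, contains a rational point of bit size $\tau D^{O(s)}$
\cite[Section 4.1]{BPR}. We apply this, with $s=(d+1)m$ and $D=d+1$, to the signs
of the determinants formed by a facet of $Q$ and one more vertex. Clearing
denominators gives $R\leq2^{2^{O(m)}}$. For $d=2$ we use instead that every
$3$-polytope with $m$ vertices has an integer realization with $R=O(2^{7.55m})$
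\cite{RRS}.
\end{proof}

\section{Polytopes from Two Orders}

From now on we use homogeneous coordinates. A {\em realization} of a $4$-polytope
assigns a vector in $\RR^5$ to each vertex, so that these vectors are the extreme
rays of a pointed cone with the given face lattice. The following lemma is a
partial analogue of the rigidity of neighborly polytopes \cite{She}.

\begin{lemma}\label{lem:rigid}
Let $Q$ be a simplicial $4$-polytope with two vertices $A$ and $B$, each adjacent
to all other vertices. Consider the determinants $\det(A,B,p,q,r)$ of five distinct
vertices, where $pqr$ is a face or $ABpq$ is a facet. These are non-zero in every
realization. Up to one global sign, their signs do not depend on the realization.
\end{lemma}

\begin{proof}
For an ordered facet $F$, the determinant $\det(F,v)$ has the same non-zero sign
for all vertices $v\notin F$. Passing between adjacent facets shows that all these
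signs are determined by one of them. This settles every case in which four of the
five vertices form a facet.

In the remaining case, the triangle $pqr$ lies in a facet $pqrs$ that avoids $A$
and $B$. The six vectors $A,B,p,q,r,s$ satisfy a linear relation, unique up to
scaling. Applying the linear form that defines the facet, we see that $A$ and $B$
have non-zero coefficients of opposite sign. Neither the positive part nor the
negative part of the relation can be a face of $Q$. Since $A$ and $B$ are adjacent
to all other vertices, each part has at least three elements. So each has exactly
three.

We claim that this partition is determined by the face lattice. Scale the vectors
into an affine hyperplane. Any partition of the shape $Apq\,|\,Brs$ gives two
disjoint $3$-cycles in the graph of $Q$. Their linking number modulo $2$ in the
sphere $\partial Q$ is the intersection number of the triangles $\conv(A,p,q)$ and
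$\conv(B,r,s)$ in the ball $Q$. If the partition is the one given by the relation,
then these triangles meet transversally in a single point. That point is interior
to $Q$, because no proper face contains all six vertices. For any other partition
the triangles are disjoint. Linking numbers depend only on the simplicial complex
$\partial Q$, so the claim holds.

If $\lambda_B$ and $\lambda_s$ are the coefficients of $B$ and $s$ in the relation,
then
$$ \lambda_B\det(A,B,p,q,r)\,+\,\lambda_s\det(A,s,p,q,r)\,=\,0. $$
We know the signs of $\lambda_s/\lambda_B$ and of the second determinant. They
give the sign of the first.
\end{proof}

Let $S$ be a finite set of vectors that spans $\RR^3$ and lies in an open
halfspace. We regard $S$ as a planar configuration, and we regard the cone spanned
by $S$ as a polygon. We assume that each edge of this polygon contains only two
elements of $S$. A linear order on $S$ is {\em outward} if no element lies in the
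cone spanned by its predecessors.

Fix two outward orders on $S$. For a linearly independent triple $\tau\subset S$,
let $K(\tau)$ be the set of all elements of $S\setminus\tau$ that, in each of the
two orders, come before the last element of $\tau$. We call $\tau$ {\em exposed} if
there are an element $r\in\tau$, the {\em apex}, and a linear form $\ell$ such that
\begin{itemize}
\item $r$ is the last element of $\tau$ in at least one of the two orders, and
\item $\ell$ vanishes on $\tau\setminus\{r\}$, is negative at $r$, and is positive
on $K(\tau)$.
\end{itemize}
Each order alone defines a placing triangulation of $S$; see
\cite[Section 4.3]{DRS}. The next construction interpolates between these two
triangulations.

\begin{proposition}\label{prop:lift}
There is a simplicial $4$-polytope $Q(S)$ with vertex set $S\cup\{A,B\}$ such that:
\begin{enumerate}
\item[(a)] $A$ and $B$ are adjacent to all other vertices, and $ABpq$ is a facet
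for every edge $pq$ of the polygon.
\item[(b)] Every exposed triple is a face.
\item[(c)] Suppose that the apex $r$ of an exposed triple $\tau$ is last in the
first order, and that $\ell$ is positive on all elements of $S\setminus\tau$ that
precede $r$ in that order. Then $\tau\cup\{A\}$ is a facet. The same holds for the
second order, with $B$ in place of $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $i(p)$ and $j(p)$ be the positions of $p\in S$ in the two orders. For a large
number $M$, lift $p$ to the vector $(p,M^{2i(p)},M^{2j(p)})\in\RR^5$. Write $\alpha$
and $\beta$ for the last two coordinates, and put $A=(0,0,0,0,1)$ and
$B=(0,0,0,1,0)$. These vectors span a pointed cone of dimension five. For each
asserted face we give a linear form that vanishes on it and is positive on all
other generators.

For the edge $AB$ and the facets $ABpq$, we use linear forms on $\RR^3$. Given
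$p\in S$, choose a form $\ell_p$ on $\RR^3$ with $\ell_p(p)=1$ that is non-positive
on the predecessors of $p$ in the first order. For large $M$, the form
$\alpha-M^{2i(p)}\ell_p$ defines the edge $Ap$. The edge $Bp$ is obtained in the
same way.

Let $\tau$ be exposed. By symmetry, assume that its apex $r$ is last in the first
order. Let $j_0$ be the maximum of $j$ on $\tau$, and set
$$ \gamma\,=\,M^{-2i(r)}\alpha\,+\,M^{-2j_0-1}\beta. $$
As $M\to\infty$, the value of $\gamma$ tends to $1$ at $r$, to $0$ on
$K(\tau)\cup(\tau\setminus\{r\})$, and to $\infty$ on the rest of $S$. Let $\ell_M$
be the form on $\RR^3$ that agrees with $\gamma$ on $\tau$. It converges to
$\ell/\ell(r)$, which is negative on $K(\tau)$. So $\gamma-\ell_M$ defines the face
$\tau$ for large $M$. For (c), repeat this argument with $\gamma=M^{-2i(r)}\alpha$.

Each of these faces consists of linearly independent generators, so it survives
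small perturbations. A small generic perturbation makes the polytope simplicial.
We take it so small that $\det(p,q,r,B,A)$ still has the sign of $\det(p,q,r)$
whenever the latter is non-zero.
\end{proof}

Given any realization of $Q(S)$, we call the image of $S$ in the
three-dimensional space $\RR^5/\langle A,B\rangle$ its {\em shadow}.
Lemma~\ref{lem:rigid} and Proposition~\ref{prop:lift} together give:

\begin{corollary}\label{cor:shadow}
Every shadow spans a convex polygon with the same vertices and edges as $S$, with
all other elements in its interior. The quotient space can be oriented so that
$\det(p,q,r)$ has the same sign in the shadow as in $S$ whenever $\{p,q,r\}$ is
exposed or contains an edge of the polygon.
\end{corollary}

\section{A Configuration that Squares}

Fix $k\geq3$. We first choose a sequence of $3k+10$ {\em main points} in the open
positive quadrant of the $(x,y)$-plane:
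\begin{equation}\label{eq:sequence}
o',\,o,\,p_0,\quad q_1,r_1,p_1,\,\,\ldots,\,\,q_k,r_k,p_k,\quad s,\,s',\quad
q_{k+1},r_{k+1},p_{k+1},\quad t,\,t'.
\end{equation}
The {\em slope} of a point is $y/x$. We start with $o'=(3,2)$, $o=(1,1)$ and
$p_0=(\frac18,\frac14)$. Each further point lies strictly to the left of all
earlier ones. In addition, with all comparisons strict:
\begin{itemize}
\item each $q_i$ is higher than all earlier points, and hence it has larger slope;
\item each of $r_i,t,t'$ is lower than all earlier points, and it has smaller slope;
\item each of $p_i,s$ is lower than all earlier points, and it has larger slope;
\item $s'$ is lower than all earlier points, and it is interior to the triangle
$\conv(0,p_k,s)$.
\end{itemize}
Such choices are possible at every step. In the last three cases, take a point
close to the origin on a suitable ray. We identify each main point with the vector
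$(x,y,1)$, and we write $(x,y,z)$ for the coordinates on $\RR^3$. The configuration
$S_k$ consists of the main points and six more vectors:
$$ \begin{array}{lll}
a=(0,1,0), & b=(1,0,0), & c=(0,0,1), \smallskip\\
b'=(1,-L,-\delta),\quad & u=(-\delta,L,1),\quad & v=(\tfrac12,-L,1).
\end{array} $$
Here $L\geq2$ exceeds the $y$-coordinates of all main points, and it is so large
that $\rho=x/(L-y)$ decreases strictly along (\ref{eq:sequence}). After that,
$\delta>0$ is chosen sufficiently small. Below, a form marked with a star is written
for $\delta=0$. For small $\delta>0$ it is to be perturbed so that it vanishes on the
same two elements. Its strict signs then persist.

The polygon spanned by $S_k$ is the pentagon $c\,v\,b'a\,u$. Indeed, the five forms
$$ 2Lx+y,\qquad (Lx+y+\tfrac12Lz)^*,\qquad \delta x+z,\qquad x+\delta z,\qquad
Lx+\delta y $$
vanish on $cv$, $vb'$, $b'a$, $au$ and $uc$ respectively, and each is positive on
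all other elements. We equip $S_k$ with the following two orders:
$$ \begin{array}{ll}
\hbox{first order:} & a,\,b,\,o',\,o,\,b',\,v,\,u,\,\,p_0,q_1,r_1,\ldots,t,t',\,\,c;
\smallskip\\
\hbox{second order:} & p_k,\,s,\,s',\,c,\,\,\mathcal{M}^+,\,\mathcal{M}^-,\,\,
b,\,a,\,b',\,u,\,v.
\end{array} $$
In the first order the main points appear as in (\ref{eq:sequence}). The list
$\mathcal{M}^+$ consists of the main points with larger slope than $s$, sorted by
increasing slope. The list $\mathcal{M}^-$ consists of those with smaller slope than
$p_k$, sorted by decreasing slope. It ends with $t,t'$.

\begin{lemma}\label{lem:exposed}
Both orders are outward, and all triples in Table~\ref{tab:exposed} are exposed.
The polytope $Q(S_k)$ has $3k+18$ vertices, and it has the three facets
\begin{equation}\label{eq:facets}
\{A,b,o',o\},\qquad\{B,p_k,s,s'\},\qquad\{B,c,t,t'\}.
\end{equation}
\end{lemma}

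\begin{table}[ht]
\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|r|l|c|l|l|}
\hline
 & triple $\tau$ & apex & $K(\tau)$ & form $\ell$, or its zero line\\ \hline
1 & $a,b,o'$ & $o'$ & empty & $-z$\\
2 & $a,\xi,\xi'$ & $\xi'$ & $b$, earlier main points & vertical through $\xi$\\
3 & $a,t',c$ & $c$ & $b$, main points & vertical through $t'$\\ \hline
4 & $b,\xi,\xi'$ & $\xi'$ & earlier main points & horizontal through $\xi$\\ \hline
5 & $c,b',b$ & $b'$ & $a$, main points & $y$\\
6 & $c,b,t'$ & $b$ & main points & through $c$ and $t'$\\
7 & $c,\xi,\xi'$ & $\xi'$ & earlier main points & through $c$ and $\xi$\\
8 & $c,p_k,s'$ & $c$ & $s$ & through $p_k$ and $s'$\\
9 & $c,s',s$ & $c$ & $p_k$ & through $s$ and $s'$\\ \hline
10 & $a,o,v$ & $v$ & $b,o',b'$ & $x-z$\\
11 & $b',o,u$ & $u$ & $a,b,o'$ & $(Lx+y-(L+1)z)^*$\\
12 & $u,v,p_0$ & $p_0$ & $a,b,o',o,b'$ & $(4Lx+y-Lz)^*$\\ \hline
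\end{tabular}
\end{center}
\caption{\label{tab:exposed}
Exposed triples of $S_k$. In rows 2, 4 and 7, the main points $\xi,\xi'$ are
neighbors when the main points are sorted by $x$, by $y$ and by slope,
respectively. There $\xi'$ is the later of the two, and ``earlier'' means before
$\xi'$. This refers to the first order in rows 2 and 4, and to the second order in
row 7. Row 7 excludes the pairs in rows 8 and 9. Elements of $\tau$ are always
omitted from $K(\tau)$.}
\end{table}

\begin{proof}
A vertex of the pentagon is never in the cone of other elements. In both orders
the first three elements are linearly independent. In the first order, the form
$x-2z$ separates $o$ from $a,b,o'$. Now let $\xi$ be $p_0$ or a later main point.
Then $L\rho(\xi)\leq L\rho(p_0)\leq\frac17$. The form
$\bigl(x-\rho(\xi)(Lz-y)\bigr)^*$ vanishes at $u$ and $\xi$. It is positive on all
earlier main points, because $\rho$ decreases. Its values at $a,b,b',v$ are
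$\rho(\xi)$, $1$, $1-L\rho(\xi)$ and $\frac12-2L\rho(\xi)$, which are also positive.
Since $\xi$ is not a multiple of $u$, it is not in the cone of its predecessors.

In the second order, each point of $\mathcal{M}^+$ or $\mathcal{M}^-$ has the largest
or the smallest slope so far, so a line through $c$ separates it from the preceding
main points. The form $y$ vanishes at $b$ and $c$, and it is positive on all other
predecessors of $b$. Hence both orders are outward.

The sets $K(\tau)$ in the table are read off from the two orders. For instance, in
row 4 the first order excludes $c$, and the second order excludes $a,b',u,v$. In
rows 2, 4 and 7, the apex $\xi'$ is extreme among the main points so far with
respect to $x$, $y$ or slope. Since $\xi$ is its neighbor, the indicated line
separates $\xi'$ from $K(\tau)$. Rows 3 and 6 hold because $t'$ is the main point
with the smallest $x$ and the smallest slope. Rows 8 and 9 hold because $s'$ is
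interior to the triangle $c\,p_k\,s$. In the remaining rows one evaluates the given
form.

The facets (\ref{eq:facets}) come from Proposition~\ref{prop:lift}(c). For
$\{b,o',o\}$, the only other predecessor of $o$ in the first order is $a$, and we
use the form $y-2z$. The triple $\{p_k,s,s'\}$ begins the second order. For
$\{c,t,t'\}$, the other predecessors of $t'$ in the second order are main points
with larger slope than $t$.
\end{proof}

We now study an arbitrary realization of $Q(S_k)$. The elements of its shadow keep
their names. We say that a triple is {\em preserved} if its determinant has the same
sign in the shadow as in $S_k$, for the orientation in Corollary~\ref{cor:shadow}.

\begin{lemma}\label{lem:orders}
In every shadow, $(b,a,c)$ is a basis, and all main points have positive
coordinates $(x,y,z)$ in that basis. Sorting the main points by $x/z$, by $y/z$, or
by $y/x$ gives the same result as in $S_k$. Moreover, the triple $\{c,b',o\}$ is
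preserved.
\end{lemma}

\begin{proof}
Since $a$ is a vertex of the pentagon, the other elements lie in an open halfplane
modulo $a$. Within an open halfplane, the relation $\det(a,\xi,\xi')>0$ is
transitive. By rows 1--3, this determinant has a constant sign on consecutive terms
of the sequence $b,o',o,p_0,\ldots,t',c$. Hence every triple formed by $a$ and two
terms of that sequence is preserved. The same argument applies at the vertex $c$,
by rows 5--9, to the sequence that lists $b',b$ and then the main points by
increasing slope. Cramer's rule now gives all assertions except the one about $y/z$.
That one follows from row 4, because $z$ is positive on the main points.
\end{proof}

We scale the basis so that $o=(1,1,1)$, and we write the main points of the shadow
as $(x,y,1)$ up to positive factors. The three sortings in Lemma~\ref{lem:orders} are
unchanged under $(x,y)\mapsto(x^\theta,y^\theta)$ for any $\theta>0$. By themselves
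they would allow all main points to be arbitrarily close to $o$. The role of
$b',u,v$ is to prevent this.

\begin{lemma}\label{lem:seed}
In every shadow, the point $p_0$ satisfies $x/z<\frac12$.
\end{lemma}

\begin{proof}
Let $(x',y',z')$ be the coordinates in the basis $(b',a,c)$. Since $b'a$ is an edge
of the pentagon, this triple is preserved, and $z'$ is positive on all elements
other than $a$ and $b'$. By Lemma~\ref{lem:orders}, the three new coordinates of $o$
are positive. We scale this basis so that they equal $1$. Then $x'=x$, since both
forms vanish at $a$ and $c$ and equal $1$ at $o$.

We work in the affine chart $z'=1$. Here $c$ is the origin, and $b'$ and $a$ are the
directions of the two axes. The diagonals $ca$ and $cb'$ of the convex pentagon
$c\,v\,b'a\,u$ show that $x'(u)<0$ and $y'(v)<0$. Rows 10 and 11 show that $x'(v)<1$
and $y'(u)<1$. The diagonal $uv$ separates $c$ from $a$ and $b'$. So it has an
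equation $\kappa_1x'+\kappa_2y'=1$ with $\kappa_1,\kappa_2>0$. Substituting $v$ and
$u$ gives $\kappa_1>1$ and $\kappa_2>1$.

Write $p_0=(\sigma_1,\sigma_2)$ in this chart. We have $0<\sigma_1<\sigma_2$, because
the triples $\{a,c,p_0\}$ and $\{c,o,p_0\}$ are preserved. By row 12, and because
$\{u,v,c\}$ is preserved, $p_0$ lies on the same side of the line $uv$ as $c$. Thus
$2\sigma_1<\kappa_1\sigma_1+\kappa_2\sigma_2<1$.

It remains to change charts. The forms $x,z,z'$ vanish at $a$ and equal $1$ at $o$.
Hence $z=(1+\kappa)z'-\kappa x$ for some $\kappa\in\RR$. From $z(c)>0$ we get
$1+\kappa>0$. Then $z(b)=0$, $z'(b)>0$ and $x(b)>0$ give $\kappa>0$. At $p_0$ we
conclude that $x/z=\sigma_1/(1+\kappa(1-\sigma_1))<\sigma_1<\frac12$.
\end{proof}

On the main points of a shadow we define three functions,
$$ \lambda=-\log_2x,\qquad \mu=-\log_2y,\qquad \nu=\lambda-\mu=\log_2(y/x). $$
The main points in the three facets (\ref{eq:facets}) form the {\em clusters}
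$$ C_1=\{o',o\},\qquad C_2=\{p_k,s,s'\},\qquad C_3=\{t,t'\}. $$

\begin{proposition}\label{prop:gaps}
Let $T=2^{k-1}$. In every shadow, both $\lambda$ and $\nu$ increase by more than $T$
from any point of $C_1$ to any point of $C_2$. Both $\lambda$ and $\mu$ increase by
more than $T$ from any point of $C_2$ to any point of $C_3$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:orders} throughout. The three functions vanish at $o$ and are
negative at $o'$, and $\lambda$ increases along (\ref{eq:sequence}). Let $\xi$ be the
main point just before $q_i$ in (\ref{eq:sequence}). Since $\mu(q_i)<0$ and
$\nu(r_i)<0$, we have
$$ \nu(p_i)>\nu(q_i)>\lambda(q_i)>\lambda(\xi)\qquad\hbox{and}\qquad
\mu(p_i)>\mu(r_i)>\lambda(r_i)>\lambda(\xi). $$
Adding these gives $\lambda(p_i)>2\lambda(\xi)$. This is the squaring step
$x(p_i)<x(\xi)^2$.

Lemma~\ref{lem:seed} says that $\lambda(p_0)>1$. By induction $\lambda(p_{k-1})>T$, so
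$\lambda$ and $\nu$ exceed $T$ at $p_k$. They are larger still at $s$ and $s'$. This
proves the first assertion. For $\xi\in C_2$ and $\xi'\in C_3$ we have
$\nu(\xi')<0<\nu(\xi)$, and therefore
$$ \mu(\xi')\,>\,\lambda(\xi')\,>\,\lambda(p_{k+1})\,>\,2\lambda(s')\,>\,
\lambda(\xi)+T\,>\,\mu(\xi)+T. $$
This proves the second assertion.
\end{proof}

\section{Thin Facets}

Proposition~\ref{prop:gaps} is a statement about cross ratios, whereas
Lemma~\ref{lem:star} needs a statement about volumes. A projective transformation
can enlarge any single facet. We shall see that it cannot enlarge the three facets
(\ref{eq:facets}) at the same time.

For $d=3$ let $Q'=Q(S_k)$ and $G=\emptyset$. For $d>3$ let $Q'$ be the free sum of
$Q(S_k)$ and a $(d-3)$-simplex, and let $G$ be the vertex set of a facet of that
simplex. In both cases $Q'$ is a simplicial $(d+1)$-polytope, $|G|=d-3$, and the
face figure of $Q'$ at $G$ is $Q(S_k)$. Adjoining $G$ to the three sets in
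(\ref{eq:facets}) gives facets $F_1,F_2,F_3$ of $Q'$. Let
$\pi:\RR^{d+1}\to\RR^d$ be the map that deletes the last coordinate.

\begin{theorem}\label{thm:thin}
In every realization of $Q'$ as a polytope in $\RR^{d+1}$, at least one of the
facets $F_1,F_2,F_3$ satisfies
$$ \vol\pi(F_i)\,\leq\,\Gamma\cdot\vol\pi(Q'),\qquad\hbox{where}\quad
\Gamma=12\,(d+2)^{(d+1)/2}\cdot2^{-2^{k-2}}. $$
\end{theorem}

\begin{proof}
Let $\sigma$ be a simplex of maximal volume spanned by projected vertices. Represent
each vertex of $Q'$ by the $d+1$ barycentric coordinates of its projection with
respect to $\sigma$, followed by its last coordinate. The barycentric coordinates
lie in $[-1,1]$ by maximality, and we rescale the last coordinate into $[-1,1]$.
These are homogeneous coordinates for $Q'$, and all vertices have norm at most
$\Lambda=\sqrt{d+2}$. The ratio $\vol\pi(F_i)/\vol(\sigma)$ is the absolute value of
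a maximal minor of the $d+1$ vectors in $F_i$. So it suffices to bound the norm of
their exterior product by $\Gamma$.

Let $W$ be the span of $G\cup\{A,B\}$. It has dimension $d-1$. The image of $S_k$ in
the Euclidean space $\RR^{d+2}/W$ is a shadow. The image of a main point $\xi$ is a
sum of positive multiples of the images of $a$, $b$ and $c$. Let
$\xi_a,\xi_b,\xi_c$ be the lengths of these three summands. Up to positive factors
that do not depend on $\xi$,
\begin{equation}\label{eq:ratios}
\xi_c/\xi_b\,\propto\,2^{\lambda(\xi)},\qquad \xi_c/\xi_a\,\propto\,2^{\mu(\xi)},
\qquad \xi_a/\xi_b\,\propto\,2^{\nu(\xi)}.
\end{equation}
Put $\varepsilon=2^{-T/2}=2^{-2^{k-2}}\leq\frac14$. We say that $a$ {\em dominates}
a cluster if $\xi_b,\xi_c\leq\varepsilon\xi_a$ for all its points $\xi$, and
similarly for $b$ and $c$.

We claim that $b$ dominates $C_1$, or $a$ dominates $C_2$, or $c$ dominates $C_3$.
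Suppose that the first and the third alternative fail. Some point of $C_1$ has
$\xi_a/\xi_b>\varepsilon$ or $\xi_c/\xi_b>\varepsilon$. By (\ref{eq:ratios}) and
Proposition~\ref{prop:gaps}, the same ratio exceeds
$2^T\varepsilon=1/\varepsilon$ on all of $C_2$. Likewise, some point of $C_3$ has
$\xi_a/\xi_c>\varepsilon$ or $\xi_b/\xi_c>\varepsilon$, and that ratio also exceeds
$1/\varepsilon$ on $C_2$. Thus every $\xi\in C_2$ satisfies
$$ \xi_b<\varepsilon\max(\xi_a,\xi_c)\qquad\hbox{and}\qquad
\xi_c<\varepsilon\max(\xi_a,\xi_b). $$
The largest of the three lengths must then be $\xi_a$, and so $a$ dominates $C_2$.

Let $C_i$ be a cluster given by the claim. Let $U$ be the $d$-dimensional space
spanned by $W$ and the dominating element. By (\ref{eq:facets}), all vertices of
$F_i$ outside $C_i$ lie in $U$. For $\xi\in C_i$, the dominating summand has length
at most $\Lambda/(1-2\varepsilon)\leq2\Lambda$. Hence $\xi$ has distance at most
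$4\varepsilon\Lambda$ from $U$. Replace the points of $C_i$, one at a time, by their
orthogonal projections onto $U$. There are at most three steps, and each changes
the exterior product by at most $4\varepsilon\Lambda^{d+1}$. At the end we have
$d+1$ vectors in $U$, whose exterior product is zero. So the original product has
norm at most $12\varepsilon\Lambda^{d+1}=\Gamma$.
\end{proof}

We define $Q_{d,k}$ by stacking a new vertex $D_i$ onto each of the three facets
$F_i$ of $Q'$. This simplicial polytope has $3k+21$ vertices if $d=3$, and
$3k+d+19$ vertices if $d>3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $(X,w)$ selects $Q_{d,k}$. Let $e^h$ be the optimal density, $\Delta$
the optimal triangulation, and $\omega$ the smallest weight of a vertex of $\Delta$.
We shall prove that
\begin{equation}\label{eq:goal}
\omega^{d+1}\,\leq\,e^d\,\Gamma.
\end{equation}
This implies (\ref{eq:main}), because $12e^d\leq4^{d+1}$ for $d\geq3$. We may assume
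that $\Gamma<1$.

The boundary of $\Delta$ is the boundary of the removed facet $F_0$. Hence $P$ is a
simplex, and all other vertices of $\Delta$ are interior to $P$. The convex hull $Q$
of the graph of $h$ is therefore a realization of $Q_{d,k}$. Its only lower facet
is $F_0$, and its other facets project onto the cells of $\Delta$.

The vertex $D_i$ has exactly $d+1$ neighbors, namely the vertices of $F_i$. The
hyperplane $H_i$ through these neighbors meets $Q$ in the simplex $F_i$, and it cuts
off the simplex $\conv(F_i\cup\{D_i\})$. Thus, deleting $D_1,D_2,D_3$ leaves a
realization of $Q'$ inside $Q$. Choose $i$ as in Theorem~\ref{thm:thin}.

Suppose that $D_i$ is a vertex of $F_0$. Then $F_0$ and $Q'$ lie in opposite closed
halfspaces of $H_i$. The vertical segment from any point of $Q'$ down to $F_0$ stays
in $Q$, so it meets $F_i$. This gives $\pi(F_i)=\pi(Q')$, which contradicts
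$\Gamma<1$.

It follows that $\pi(D_i)$ is an interior vertex of $\Delta$. It lies in the convex
hull $\pi(F_i)$ of its neighbors, and hence so does its star. That star has volume
at most $\Gamma\vol\pi(Q')\leq\Gamma\vol(P)$. Now Lemma~\ref{lem:star} gives
(\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds on $N(Q)$ and $1/\prob(Q)$ are in Corollary~\ref{cor:upper}. For
$d\geq3$ and large $m$, take $k=\lfloor(m-d-19)/3\rfloor$. Let
$\omega_0=2^{-2^{\Omega(m)}}$ be the right hand side of (\ref{eq:main}). A positive
multiple of $1/N$ is at least $1/N$, so $N(Q_{d,k})\geq1/\omega_0$. If $w$ is uniform
on the probability simplex in $\RR^n$, then a given coordinate is at most $\omega_0$
with probability $1-(1-\omega_0)^{n-1}\leq n\omega_0$. Hence
$\prob(Q_{d,k})\leq m^2\omega_0$.
\end{proof}

We end with two questions. Theorem~\ref{thm:sharp} shows that doubly exponential
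sample sizes first occur in dimension three. It does not give the order of growth
in the plane.

\begin{problem}
Is $N(Q)$ bounded by a linear function of the number of vertices when $Q$ ranges
over all simplicial $3$-polytopes?
\end{problem}

Our polytopes were designed to be extreme, and typical ones may need far fewer
observations.

\begin{problem}
Fix $d\geq3$. How fast does $N(Q)$ grow for a uniformly random combinatorial type
of simplicial $(d+1)$-polytope with $m$ vertices?
\end{problem}

\end{document}
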